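# APPROXIMATION OF LEAST COMPLEMENTARITY RESIDUALS AND OF CONCAVE QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A possibly infeasible linear program with equilibrium constraints (LPEC) can be regularized by minimizing its natural residual over a polyhedron. We ask how small this residual can be made in polynomial time when each of the $m$ complementary pairs sums to one, as in mixed 0–1 programming. The residual is then at most $m/2$. For feasible problems, a randomized linear programming algorithm improves on this value by $m^{2/3}$, up to logarithmic factors. Under the randomized exponential time hypothesis, the exponent $2/3$ is optimal. The same arguments apply to minimizing a concave quadratic function of rank $m$ over a polytope given by $\nu$ inequalities. The approximation ratio $O(\sqrt{m\log\nu})$ is attainable, and under the same hypothesis $o(\sqrt{m/\log m})$ is not. For the diameter of a polytope in $R^n$ we obtain the ratio $O((n\log\nu)^{1/4})$ and, under the hypothesis, exclude $n^{1/6-\epsilon}$.

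**Key words.** Equilibrium constraints, natural residual, concave minimization, norm maximization, hardness of approximation.

**AMS subject classifications.** 90C33, 90C20, 90C60, 68Q17

## 1. Introduction.

Our subject is the linear program with equilibrium constraints

$$\min_{x,y}\ c^Tx+d^Ty\quad\text{s.t.}\quad Ax+By\ge b,\quad x\ge0,\quad 0\le y\perp w:=Nx+My-q\ge0, \tag{1.1}$$

where $x\in R^n$, $y\in R^m$ and $b\in R^p$. Dropping the orthogonality condition leaves a polyhedron $S$, which we assume is nonempty. Mangasarian [14] regularized (1.1) by adding to its objective a multiple of the natural residual

$$\phi:=e^T\min\{y,w\}.$$

He proved that, if the objective is bounded below on $S$, a large enough multiple yields a point of least residual, whether or not (1.1) is feasible. (See [6] for later work on least constraint violation.) He also gave a finite linearization method, and pointed to experiments on knapsack feasibility as evidence that it might work well. That method guarantees only a stationary point. This leaves the question of how small a residual any efficient method can guarantee.

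We answer the question, up to logarithmic factors and under a standard complexity hypothesis, for feasible *balanced* problems. These are the problems with $y+w=e$ on $S$. Taking $N=0$, $M=-I$ and $q=-e$ shows that they include all mixed 0–1 programs, and hence knapsack feasibility. For such programs $\phi$ is also the distance to integrality used by the feasibility pump [8]. With $\xi:=y-w\in[-1,1]^m$, a balanced problem satisfies

$$\phi=\tfrac12\,(m-\|\xi\|_1),\qquad y^Tw=\tfrac14\,(m-\|\xi\|_2^2). \tag{1.2}$$

Residual minimization is therefore norm maximization over an affine image of a polyhedron.

Our results are listed below, with logarithmic factors omitted. The last column assumes the randomized exponential time hypothesis and holds for every $\epsilon>0$.

| Problem | Attained in randomized polynomial time | Not attainable |
|---|---|---|
| $\phi$, feasible balanced LPEC | $m/2-m^{2/3}$ | $m/2-m^{2/3+\epsilon}$ |
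| $y^Tw$, feasible balanced LPEC | $m/4-m^{1/2}$ | $m/4-m^{1/2+\epsilon}$ |
| Concave quadratic of rank $m$ on a polytope | ratio $m^{1/2}$ | ratio $m^{1/2-\epsilon}$ |
| Diameter of a polytope in $R^n$ | ratio $n^{1/4}$ | ratio $n^{1/6-\epsilon}$ |

Exact norm maximization is NP-hard, as shown by Mangasarian and Shiau [15]. The best earlier ratio that we know for the diameter of a general polytope is $O(\sqrt{n/\log n})$, due to Brieden et al. [5]. They proved it optimal for bodies accessible only through an oracle. We pass this barrier by using the inequalities themselves. A logarithmic ratio is known for intersections of slabs with a common center [16].

The worst-case lower bounds that we know for norm maximization [4], which follow the work of Bellare and Rogaway [2], exclude only subpolynomial ratios. A square-root barrier is known under an average-case hypothesis for the related problem of certifying restricted isometry [20]. Strong inapproximability of the *objective* of an LPEC follows from the stable set problem [17].

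Section 2 gives the algorithm. It uses the standard relaxation that multiplies constraints in pairs [13, 18], and our contribution is its analysis. A square-root bound for a related relaxation, under sign restrictions on the data, appears in [3].

Section 3 proves the matching lower bounds without probabilistically checkable proofs. The device of comparing blocks of a formula through tuples of code symbols comes from parameterized inapproximability [10, 11]. We combine it with lossless expanders [19] to control every fractional point of a polytope. Section 4 uses self-composition, as in [1], to obtain gaps that are a fixed power of the total number of variables.

### 1.1. Notation and Background.

The vector of ones is $e$, minima of vectors are componentwise, and $\log$ has base 2. All data are rational, and polyhedra are given by inequalities. A polytope is a bounded polyhedron. An *efficient* algorithm is a randomized one that runs in time polynomial in the input length and succeeds with probability at least $3/4$.

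A point $z\in S$ minimizes $f$ over $S$ with *ratio* $r$ if

$$\max_Sf-f(z)\ \ge\ \frac1r\Big(\max_Sf-\min_Sf\Big).$$

This is the usual measure for nonlinear programs [2]. For maximum norms and diameters, ratio has its ordinary multiplicative meaning. The rank of a quadratic function is the rank of its Hessian.

The *randomized exponential time hypothesis* (rETH) [9, 7] states that, for some $\delta>0$, no randomized algorithm with error probability at most $1/3$ decides satisfiability of 3-CNF formulas with $v$ variables in time $O(2^{\delta v})$.

We use two standard facts.

- If $u$ is a vector of independent uniform signs, then $\Pr(u^Ta>t)\le\exp(-t^2/(2\|a\|_2^2))$ for $t>0$. This is Hoeffding's inequality.
- There is a set of at most $5^t$ unit vectors in $R^t$ such that each $a\in R^t$ has inner product at least $\|a\|_2/2$ with one of them.

## 2. Residual Reduction by Linear Programming.

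In this section

$$S=\{z\mid s_j(z)\ge0,\ j=1,\dots,\nu\}$$

is any nonempty polyhedron, with each $s_j$ affine, and $\xi$ is any affine map into $R^m$ that is bounded on $S$. Put

$$s_0:=1,\qquad\gamma:=\max_S\|\xi\|_2^2,\qquad\ell:=1+\ln(2\nu+2).$$

Let $\Lambda$ range over the linear functionals on polynomials in $z$ of degree at most two, and consider

$$T:=\max\{\Lambda(\|\xi\|_2^2)\mid\Lambda(1)=1,\ \ \Lambda(s_is_j)\ge0\text{ for }0\le i,j\le\nu\}. \tag{2.1}$$

This is a linear program of polynomial size. Its unknowns are the values of $\Lambda$ on monomials. We apply $\Lambda$ to vectors componentwise.

ALGORITHM 2.1. **Two-List Algorithm.**

1. *Solve (2.1). For each $j\in\{0,\dots,\nu\}$ with $\Lambda(s_j)>0$, record $z^j:=\Lambda(s_jz)/\Lambda(s_j)$.*
2. *Draw $4m$ independent uniform vectors $u\in\{-1,1\}^m$. For each, record a maximizer and a minimizer of $u^T\xi$ over $S$.*

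THEOREM 2.2. **Norm Maximization.**

*(i) Problem (2.1) is solvable, and $\gamma\le T\le\sqrt{8m\ell}\,\gamma$.*

*(ii) All recorded points lie in $S$. With probability at least $3/4$, two of them, $z'$ and $z''$, satisfy*

$$\|\xi(z')\|_1\,\|\xi(z'')\|_2\ \ge\ \frac{\gamma}{4\sqrt\ell}. \tag{2.2}$$

**Proof**

(i) Evaluation at a point of $S$ is feasible for (2.1), so $T\ge\gamma$. Now let $\Lambda$ be any feasible functional, and define the points $z^j$ from it as in Step 1.

If $\Lambda(s_j)>0$, then $\Lambda(s_ja)=\Lambda(s_j)\,a(z^j)$ for every affine function $a$. Taking $a=s_i$ shows that $z^j\in S$.

If $\Lambda(s_j)=0$, then $\Lambda(s_ja)=\nabla a^T\zeta$, where $\zeta:=\Lambda(s_jz)$. Taking $a=s_i$ shows that $\zeta$ is a recession direction of $S$. Since $\xi$ is bounded on $S$, it follows that $\Lambda(s_j\xi)=0$.

For $u\in\{-1,1\}^m$ put

$$H(u):=\max_S|u^T\xi|,\qquad D(u):=\max_j|u^T\xi(z^j)|.$$

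The affine function $H(u)-u^T\xi$ is nonnegative on $S$. By the Farkas lemma it equals $\sum_{j=0}^\nu\lambda_js_j$ for some $\lambda\ge0$. Hence

$$\Lambda\big((H(u)-u^T\xi)(D(u)+u^T\xi)\big)=\sum_{j:\,\Lambda(s_j)>0}\lambda_j\Lambda(s_j)\big(D(u)+u^T\xi(z^j)\big)\ \ge\ 0.$$

The point of this identity is that the second factor need only be nonnegative at the points $z^j$, of which there are at most $\nu+1$.

Expand the left side. Since $\Lambda(u^T\xi)=u^T\xi(z^0)\le D(u)\le H(u)$, we obtain

$$\Lambda\big((u^T\xi)^2\big)\le H(u)D(u)+\big(H(u)-D(u)\big)D(u)\le2H(u)D(u). \tag{2.3}$$

Let $R:=\max_j\|\xi(z^j)\|_2$ and take $u$ uniform. If $R>0$, Hoeffding's inequality gives

$$\Pr(D^2>t)\le\min\{1,\ (2\nu+2)\exp(-t/(2R^2))\}.$$

Integrating over $t$ gives $\mathbb ED^2\le2\ell R^2$, which also holds if $R=0$. The mean of $(u^T\xi)^2$ is $\|\xi\|_2^2$. Averaging (2.3) and applying the Cauchy–Schwarz inequality therefore yields

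$$\Lambda(\|\xi\|_2^2)\le\sqrt{8\ell}\;R\,(\mathbb EH^2)^{1/2}. \tag{2.4}$$

Since $R^2\le\gamma$ and $H^2\le m\gamma$, the program (2.1) is bounded and (i) follows.

(ii) We may assume $\gamma>0$. Evaluating at a maximizer of $\|\xi\|_2$ shows that $\mathbb EH^2\ge\gamma$. Thus $H^2\le m\,\mathbb EH^2$ for every $u$, and the event $H^2\ge\frac12\mathbb EH^2$ has probability at least $1/(2m)$.

One of the $4m$ samples lies in this event with probability at least $1-\exp(-2)>3/4$. For that sample, Step 2 records a point $z'$ with $\|\xi(z')\|_1\ge H(u)$. Choose $z''=z^j$ attaining $R$. Then (2.2) follows from (2.4) and $T\ge\gamma$. □

COROLLARY 2.3. **Approximation Guarantees.** *Each of the following can be computed efficiently.*

*(i) For a balanced LPEC with least residual $(1-\theta)m/2$, points of $S$ satisfying, respectively,*

$$\phi\le\frac m2-\frac{\theta^{4/3}m^{2/3}}{6\,\ell^{1/3}}\qquad\text{and}\qquad y^Tw\le\frac m4-\frac{\theta^2m^{1/2}}{16\,\ell^{1/2}}.$$

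*Here $\nu=n+p+2m$, and $\theta=1$ exactly when the LPEC is feasible.*

*(ii) A minimizer with ratio $O(\sqrt{m\ell})$ of a concave quadratic function of rank at most $m$ over a polytope with $\nu$ inequalities.*

*(iii) The diameter of a polytope in $R^n$ with $\nu$ inequalities, with ratio $O((n\ell)^{1/4})$.*

**Proof**

(i) By (1.2), $\max_S\|\xi\|_1=\theta m$, so $\gamma\ge\theta^2m$. On $[-1,1]^m$ we have $\|\xi\|_2^2\le\|\xi\|_1$. By (2.2), some recorded point therefore has $\|\xi\|_1^{3/2}\ge\gamma/(4\sqrt\ell)$.

For any vector in $R^m$ we have $\|\xi\|_1\le\sqrt m\,\|\xi\|_2$. So (2.2) also gives a recorded point with

$$\|\xi\|_2^2\ge\frac{\gamma}{4\sqrt{m\ell}}. \tag{2.5}$$

Substitute these two bounds in (1.2). Note that (2.5) does not use balance.

(ii) Compute a maximizer $\bar z$ of the concave function $f$. This is a convex quadratic program, solvable in polynomial time [12]. Then

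$$f(\bar z)-f(z)=a(z)+Q(z-\bar z),$$

where $a$ is affine and nonnegative on $S$, and $Q$ is a positive semidefinite form of rank at most $m$.

Diagonalize $Q$ over the rationals and round its positive coefficients down to powers of four. This gives a rational matrix $C$ with $m$ rows such that $\|Cz\|_2^2\le Q(z)\le4\|Cz\|_2^2$. Maximize $a$ by linear programming, and apply (2.5) with $\xi=C(z-\bar z)$. The better of the two points has ratio at most $1+16\sqrt{m\ell}$.

(iii) Apply (2.5) to $S\times S$ with $\xi(z,z')=z-z'$. □

REMARK 2.4. *The linearization method of [14], applied to $\phi$, never increases the residual. It therefore keeps the first guarantee in (i) when started from the corresponding point.*

REMARK 2.5. *No ratio comparable to that in (ii) holds for the natural residual of an arbitrary LPEC unless P = NP. Given a graph on $m$ vertices, take $y=e$, $w=2e-2x$, and $x_i+x_j\le1$ for each edge. Then $m-\phi=\sum_j\max\{0,2x_j-1\}$. Its minimum on $S$ is zero, and its maximum is the stability number, which is NP-hard to approximate within $m^{1-\epsilon}$ [21].*

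We show next that the exponents in Corollary 2.3(i) and (ii) are optimal under rETH.

## 3. Lower Bounds on the Residual.

Fix an integer $k\ge3$. Let $\Phi$ be a 3-CNF formula with $v$ variables, padded so that $k^2$ divides $v$, and put

$$W:=2^{v/k^2}.$$

Throughout, $v$ is large in terms of $k$. Split the variables into $k$ blocks of equal size. Identify the assignments to each block with a set $U$ of size $W^k$. Let $\Sigma$ be an alphabet of size $W^6$.

Suppose we are given maps $h_1,\dots,h_W:U\to\Sigma$ and a probability vector $\pi$ on $U$. List $U$ in order of nonincreasing $\pi$, breaking ties by a fixed rule. We use three terms.

- A symbol $a$ is *$j$-heavy* if $\pi(h_j^{-1}(a))\ge W^{-3}$.
- The *$j$-representative* of such a symbol is the first element of $h_j^{-1}(a)$.
- An element $s\in U$ is *$j$-lost* if $h_j(s)$ is $j$-heavy and $s$ is not its $j$-representative.

LEMMA 3.1. **Recovery from Heavy Symbols.** *Choose all values $h_j(s)$ independently and uniformly. With probability at least $1-2/W$, every probability vector $\pi$ on $U$ satisfies*

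$$\sum_{j=1}^W\pi\{s\mid s\text{ is }j\text{-lost}\}\le k+2. \tag{3.1}$$

**Proof** For $V\subset U$ define the number of collisions

$$\operatorname{col}(V):=\sum_j\big(|V|-|h_j(V)|\big).$$

Let $|V|=\sigma\le W^4$, and expose the $W\sigma$ values on $V$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $W^{-2}$. Hence

$$\Pr\big(\operatorname{col}(V)\ge(k+1)\sigma\big)\le\binom{W\sigma}{(k+1)\sigma}W^{-2(k+1)\sigma}\le W^{-(k+1)\sigma}.$$

There are at most $W^{k\sigma}$ sets of size $\sigma$. Summing over $\sigma\ge1$, we find that with probability at least $1-2/W$,

$$\operatorname{col}(V)\le(k+1)|V|\quad\text{whenever }|V|\le W^4. \tag{3.2}$$

Assume (3.2), fix $\pi$, and let $V$ be an initial segment of the list. We claim that at most $(k+2)|V|$ pairs $(s,j)$ with $s\in V$ have $s$ $j$-lost.

If $|V|\le W^4$, the relevant representatives also lie in $V$. The number of such pairs is then at most $\operatorname{col}(V)$.

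If $|V|>W^4$, consider a subset $V'\subset V$ of size $W^4$. Each $j$ has at most $W^3$ heavy symbols. So the number of pairs $(s,j)$ with $s\in V'$ and $h_j(s)$ $j$-heavy is at most

$$W\cdot W^3+\operatorname{col}(V')\le(k+2)|V'|.$$

Averaging over $V'$ proves the claim.

Finally, $\pi$ is a convex combination of the uniform distributions on the initial segments. This gives (3.1). □

We now define a polytope $P$. Its variables are the entries of the following probability vectors.

- For each block $i$, a vector $\pi_i$ on $U$.
- For each $j\le W$, a vector $\rho_j$ on $\Sigma^k$.
- For each $j\le W$ and each set $I$ of three blocks, a vector $\omega_{j,I}$ on pairs $(s,\tau)\in U^I\times\Sigma^k$.

We require $\omega_{j,I}(s,\tau)=0$ unless $s$ satisfies every clause whose variables lie in the blocks of $I$, and $\tau_i=h_j(s_i)$ for all $i\in I$. We also require that $\omega_{j,I}$ have marginal $\pi_i$ in $s_i$ for each $i\in I$, and marginal $\rho_j$ in $\tau$.

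All these conditions are linear. They involve at most $W^{10k}$ variables and at most $W^{10k}$ equations. For a point of $P$, let

$$\eta_j:=\sum_{\tau:\ \rho_j(\tau)\ge W^{-3}}\rho_j(\tau).$$

LEMMA 3.2. **Concentration Implies Satisfiability.**

*(i) If $\Phi$ is satisfiable, then $P$ has a point at which every $\rho_j$ is a unit coordinate vector.*

*(ii) If $\Phi$ is unsatisfiable and the conclusion of Lemma 3.1 holds, then $\sum_j\eta_j\le k^4$ at every point of $P$.*

**Proof**

(i) Let $(s_1,\dots,s_k)$ satisfy $\Phi$. Concentrate $\pi_i$ at $s_i$, concentrate $\rho_j$ at $(h_j(s_1),\dots,h_j(s_k))$, and concentrate each $\omega_{j,I}$ at the corresponding pair.

(ii) Fix $j$, and take $\tau$ with $\rho_j(\tau)\ge W^{-3}$. By the marginal conditions, each $\tau_i$ is $j$-heavy for $\pi_i$. The $k$ representatives of these symbols form an assignment to all the variables. This assignment violates a clause, whose variables lie in some set $I(\tau)$ of three blocks.

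Suppose $(s,\tau)$ is in the support of $\omega_{j,I(\tau)}$. Then $s$ satisfies that clause. So for some $i\in I(\tau)$, the element $s_i$ differs from the representative of $\tau_i=h_j(s_i)$. That is, $s_i$ is $j$-lost for $\pi_i$.

Grouping the tuples $\tau$ according to $I(\tau)$ gives

$$\eta_j\le\sum_I\sum_{i\in I}\pi_i\{s\mid s\text{ is }j\text{-lost for }\pi_i\}.$$

The vectors $\pi_i$ do not depend on $j$. Summing over $j$ and using (3.1), we get $\sum_j\eta_j\le3\binom k3(k+2)\le k^4$. □

The next lemma turns a lack of concentration into a large residual.

LEMMA 3.3. **Sign Encoding.** *Let $t\le W^3$, and choose independent uniform vectors $\chi(\tau)\in\{-1,1\}^t$ for $\tau\in\Sigma^k$. With probability at least $1-1/W$, every $\rho\ge0$ with total mass at most one and all entries at most $W^{-3}$ satisfies*

$$\Big\|\sum_\tau\rho(\tau)\chi(\tau)\Big\|_2\le2\lambda,\qquad\lambda:=\sqrt{14k\ln W}.$$

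**Proof** Put $L:=W^3$. The admissible vectors $\rho$ form a polytope. Its vertices are $1/L$ times the indicators of sets of at most $L$ tuples, so there are at most $(W^{6k}+1)^L$ of them. By convexity it suffices to treat the vertices.

For one vertex and one unit vector $u$, Hoeffding's inequality gives

$$\Pr\Big(u^T\sum_\tau\rho(\tau)\chi(\tau)>\lambda\Big)\le\exp(-\lambda^2L/2)=W^{-7kL}.$$

Take a union bound over the vertices and over the at most $5^t\le5^L$ unit vectors of Section 1.1. The failure probability is at most $\big(5(W^{6k}+1)W^{-7k}\big)^L\le1/W$. □

THEOREM 3.4. **Optimality of the Exponents.** *Assume rETH, and let $g(m)\to\infty$ arbitrarily slowly. No efficient algorithm performs any of the following tasks.*

*(i) Distinguish feasible balanced LPECs from those with*

$$\min_S\phi\ \ge\ \frac m2-g(m)\,m^{2/3}(\log m)^{1/3}.$$

*(ii) Distinguish feasible balanced LPECs from those with*

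$$\min_Sy^Tw\ \ge\ \frac m4-g(m)\,(m\log m)^{1/2}.$$

*(iii) Minimize concave quadratic functions of rank at most $m$ over polytopes with ratio $\sqrt{m/\log m}\,/g(m)$.*

*In particular, no efficient algorithm finds, for every feasible balanced LPEC, a point of $S$ whose residual is below the level in (i) or (ii).*

**Proof** Given $\Phi$, draw the maps $h_j$ and the vectors $\chi(\tau)$, with $t$ specified below. The conclusions of Lemmas 3.1 and 3.3 both hold with probability at least $1-3/W$. Assume that they do.

If $P$ is empty, which linear programming detects, then $\Phi$ is unsatisfiable. Otherwise let $x$ be the vector of variables of $P$, put $m:=Wt$, and define

$$\xi:=(\xi_1,\dots,\xi_W),\qquad\xi_j:=\sum_\tau\rho_j(\tau)\chi(\tau)\in[-1,1]^t.$$

The conditions $x\in P$, $y=(e+\xi)/2$ and $w=e-y$ define a balanced LPEC with zero objective and nonempty bounded $S$. It is constructed in time $W^{O(k)}=2^{O(v/k)}$, with an absolute constant in the exponent.

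If $\Phi$ is satisfiable, Lemma 3.2(i) gives a point with $\xi\in\{-1,1\}^m$. The LPEC is then feasible.

Suppose $\Phi$ is unsatisfiable. Split $\rho_j$ into its entries that are at least $W^{-3}$ and the rest. Lemma 3.3 gives $\|\xi_j\|_2\le\eta_j\sqrt t+2\lambda$. By Lemma 3.2(ii) and $\eta_j\le1$, every point of $S$ satisfies

$$\|\xi\|_1\le k^4t+2\lambda W\sqrt t,\qquad\|\xi\|_2^2\le2k^4t+8\lambda^2W. \tag{3.3}$$

Below, $C_k$ denotes a constant depending only on $k$.

(i) Take $t=W^2\log W$, so that $m=W^3\log W$. Then (3.3) gives $\|\xi\|_1\le C_km^{2/3}(\log m)^{1/3}$. For large $v$ we have $g(m)>C_k$, and the inequality in (i) follows from (1.2).

(ii) Take $t=W\log W$, so that $m=W^2\log W$. Then (3.3) gives $\|\xi\|_2^2\le C_k\sqrt{m\log m}$, and (1.2) applies again.

(iii) Use the construction in (ii), but replace the common total mass 1 of the probability vectors by a variable in $[0,1]$. This describes the convex hull of $P$ and the origin. On it, $f:=-\|\xi\|_2^2$ has rank at most $m$ and maximum zero. Its minimum is $-m$ if $\Phi$ is satisfiable, and at least $-C_k\sqrt{m\log m}$ otherwise. The stated ratio separates these cases.

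In each case, an algorithm whose running time has degree $a$ would decide satisfiability in time $2^{O(av/k)}$, with error probability at most $1/4+3/W<1/3$. Since $k$ can be any constant, this contradicts rETH.

For the last assertion, run the supposed algorithm up to its time bound and check its output. This would perform task (i) or (ii). □

For each fixed $k$, these instances have size polynomial in $m$. The upper and lower bounds on the ratio for concave quadratic programs thus differ by a factor of order $\log m$ on them.

The construction also determines what fraction of the conditions of a general linear complementarity problem can be met efficiently. No balance assumption is made here.

COROLLARY 3.5. **Partial Complementarity.** *Consider a linear complementarity problem of order $\bar m$ whose linear inequalities are consistent. A point satisfying these inequalities and at least $\bar m/2$ complementarity conditions can be found in polynomial time. Under rETH, for no $\epsilon>0$ can an efficient algorithm guarantee $(1/2+\epsilon)\bar m$ conditions, even on solvable problems.*

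**Proof** At a vertex, at least $\bar m$ of the $2\bar m$ inequalities are active. They belong to at least $\bar m/2$ pairs.

For the lower bound, take the LPEC in the proof of Theorem 3.4(ii), and let $\nu$ count its inequalities, including the sign constraints. Pair each component of $(x,y)$ with the zero function. Pair the slack of each remaining inequality with a new variable that occurs nowhere else. For each $i\le m$, add $\nu$ copies of

$$0\le a\perp1-y_i\ge0,\qquad0\le a'\perp a-y_i\ge0,$$

with new variables $a,a'$ in each copy. The resulting problem has order $\bar m=\nu+2m\nu$.

A feasible point of the LPEC extends to a solution, by setting $a=y_i$ and all other new variables to zero. On the other hand, at any point satisfying the inequalities, the first displayed pair is complementary only if $y_i\in\{0,1\}$. If $\Phi$ is unsatisfiable, this occurs for at most $\|\xi\|_2^2=o(m)$ indices. At most $(1/2+o(1))\bar m$ conditions then hold, and the running time argument of Theorem 3.4 applies. □

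## 4. Problems of Nearly Linear Size.

The instances of Section 3 have $m^{O(k)}$ variables, where $k$ depends on the algorithm to be excluded. They therefore give no gap that is a fixed power of the total dimension. We obtain such a gap by composing the polytope $P$ with itself.

THEOREM 4.1. **Polynomial Gaps in the Total Dimension.** *Assume rETH and let $0<\epsilon<1/6$. No efficient algorithm performs either of the following tasks.*

*(i) Among balanced LPECs with $n+p\le m^{1+\epsilon}$, distinguish the feasible ones from those with $\min_S\phi\ge m/2-m^{5/6+\epsilon}$.*

*(ii) For polytopes in $R^n$ given by $O(n)$ inequalities, approximate $\max\|z\|_2^2$ with ratio $n^{1/3-\epsilon}$, or the diameter with ratio $n^{1/6-\epsilon}$.*

**Proof** Construct $P$ as in Section 3. As before, we may assume that $P$ is nonempty and that the conclusion of Lemma 3.1 holds.

Let $F$ be the field with $W$ elements. Identify $\Sigma^k$ with the polynomials over $F$ of degree less than $6k$. Define a linear map $\mu$ with $W^3$ components by

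$$\mu_{j,\beta,a}(x):=\sum_{\tau:\ \tau(\beta)=a}\rho_j(\tau),\qquad j\le W,\quad\beta,a\in F.$$

For $x\in P$ and fixed $(j,\beta)$, these components form a probability vector in $a$. At the point of Lemma 3.2(i), it is a unit coordinate vector.

Distinct polynomials agree at fewer than $6k$ points, and $\|\rho_j\|_2^2\le\eta_j+W^{-3}$. If $\Phi$ is unsatisfiable, Lemma 3.2(ii) therefore gives

$$\|\mu(x)\|_2^2\le\sum_{j=1}^W\big(W\|\rho_j\|_2^2+6k\big)\le2k^4W\qquad\text{for all }x\in P. \tag{4.1}$$

Let $r:=\lceil4k/\epsilon\rceil$. Form a rooted tree of depth $r$ in which each internal node has $W^3$ children, indexed by the triples $(j,\beta,a)$. Give every node a weight variable, and fix the weight of the root at 1.

At an internal node of weight $\theta$, introduce a vector $x\in\theta P$. This is a linear condition, obtained by replacing the total mass 1 in the description of $P$ by $\theta$. Require the weights of the children to be the components of $\mu(x)$.

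Fix a sequence of $r$ pairs $(j,\beta)$. The weights of the $W^r$ leaves with this sequence form a probability vector. Multiply it by a Hadamard matrix of order $W^r$, which exists because $W$ is a power of two. Concatenating the results over all $W^{2r}$ sequences gives a vector

$$\xi\in[-1,1]^m,\qquad m:=W^{3r}.$$

If $\Phi$ is satisfiable, use at each internal node the appropriate multiple of the point in Lemma 3.2(i). Each of the probability vectors is then a unit coordinate vector, and $\xi\in\{-1,1\}^m$.

If $\Phi$ is unsatisfiable, (4.1) shows that the sum of squared weights grows by a factor of at most $2k^4W$ from one level to the next. Hence

$$\|\xi\|_2^2\le W^r(2k^4W)^r=(2k^4)^r\,m^{2/3}. \tag{4.2}$$

The system has $O(W^{3r+10k})=o(m^{1+\epsilon})$ variables and constraints. It is constructed in time $2^{O(v/(k\epsilon))}$.

(i) Set $y=(e+\xi)/2$ and $w=e-y$. In the unsatisfiable case, (4.2) gives $\|\xi\|_1\le\sqrt m\,\|\xi\|_2=O(m^{5/6})$, where the constant depends only on $k$ and $\epsilon$. Now apply (1.2).

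(ii) Let the root weight range over $[0,1]$, so that the polytope contains the origin. Include $\xi$ among the variables, and let $n\le m^{1+\epsilon}$ be their total number. Deleting redundant equations leaves a description by $O(n)$ inequalities.

All variables other than $\xi$ lie in $[0,1]$. Scale them by $1/n$, so that together they contribute at most one to the squared norm. The maximum squared norm is now at least $m$ if $\Phi$ is satisfiable, and $O(m^{2/3})$ otherwise. The diameter lies between the maximum norm and twice that value.

Since $n^{1/3-\epsilon}=o(m^{1/3})$ and $n^{1/6-\epsilon}=o(m^{1/6})$, either stated ratio separates the two cases.

In both parts, an efficient algorithm would contradict rETH once $k$ is chosen large enough. □

## 5. Summary and Future Work.

For feasible balanced LPECs, linear programming reduces the natural residual below its trivial bound by $m^{2/3}$, up to logarithmic factors. Under rETH, no efficient method achieves a larger exponent. Under the same hypothesis, the optimal ratio for concave quadratic minimization over polytopes has exponent $1/2$ in the rank.

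Three questions remain.

- Our reductions take time $2^{\delta v}$ for arbitrarily small $\delta>0$, so they do not prove NP-hardness of these gaps. We do not know whether they can be made polynomial.
- Under rETH, the optimal exponent for the diameter of a polytope in $R^n$ lies between $1/6$ and $1/4$. We have not determined it.
- The bound on $\phi$ in Corollary 2.3(i) weakens as the least residual approaches $m/2$. The best guarantee in that regime is open.
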